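# The Optimal Convergence Rate for Nonspreading Multivalued Mappings and a Farthest-Point Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

We determine how many evaluations are needed to approximate a fixed point of a $1/2$-nonspreading multivalued mapping $T$ with closed bounded values in a Hilbert space. Suppose that $p\in Tp$ and that all of $Tp$ lies within distance $R$ of the starting point. A Halpern iteration that selects nearly farthest points then has residual $O(RN^{-3/4})$ after $N$ evaluations. Our main result is that no deterministic or randomized method has a better order when the dimension is polynomially large in $N$. This holds even for finite-valued mappings with a unique fixed point $p$ and $Tp=\{p\}$. The dimension-free complexity is therefore of order $(R/\varepsilon)^{4/3}$, compared with $R/\varepsilon$ for single-valued nonexpansive mappings. We also prove convergence in the Hausdorff metric for a forward-backward version of the iteration, provided that the value of $T$ at some fixed point is contained in the zero set of the sum of the two monotone operators.

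## 1. Introduction

Many problems in a real Hilbert space $H$ take the form

$$0\in Ax+Bx,\tag{1}$$

where $A$ is maximal monotone and $B$ is inverse strongly monotone. For $B=0$ the basic method is the proximal point algorithm of Martinet [1] and Rockafellar [2], which iterates the resolvent $J_r^A=(I+rA)^{-1}$. Splitting methods for (1) go back to Lions and Mercier [3].

In 2008, Kohsaka and Takahashi [4] isolated a property of resolvents and called the mappings that have it *nonspreading*. In 2016, Suantai et al. [5] studied the multivalued version

$$2\mathscr H(Tx,Ty)^2\le d(x,Ty)^2+d(y,Tx)^2,\tag{2}$$

where $\mathscr H$ is the Hausdorff metric. They obtained weak convergence of a Mann-type iteration.

In 2018, Kaewyong et al. [6] sought a point of $\Theta=\mathrm{Fix}(T)\cap(A+B)^{-1}(0)$, for compact-valued $T$, by the hybrid scheme

$$\begin{aligned}&y_n\in a_nx_n+(1-a_n)TJ^A_{r_n}(I-r_nB)x_n,\\&D_{n+1}=\{x\in D_n:\|y_n-x\|\le\|x_n-x\|\},\qquad x_{n+1}=P_{D_{n+1}}x_0.\end{aligned}\tag{3}$$

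Their proof of strong convergence uses *Condition (I)*: $Tp=\{p\}$ at every fixed point $p$. They examine the speed of convergence numerically. This leaves the question of how fast a fixed point of a mapping satisfying (2) can be found.

For single-valued nonexpansive mappings the answer is known. Halpern's iteration [7]

$$x_{n+1}=a_nu+(1-a_n)Tx_n$$

has residual $O(1/n)$ for suitable $a_n$, by Sabach and Shtern [8] and Lieder [9]. Park and Ryu [10] proved that this is optimal. Recent work treats Lipschitz mappings [11] and set-valued contractions [12], but mappings satisfying (2) need not be continuous. Under Condition (I), the usual Fejér estimate for Mann's iteration gives a residual $O(N^{-1/2})$ among the first $N$ iterates. We know of no better published bound for the multivalued class.

In this paper we show that, uniformly in the dimension, the best possible bound for $d(x,Tx)$ after $N$ evaluations is of order

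$$R\,N^{-3/4},\qquad\text{where } p\in Tp\subset\{x:\|x-u\|\le R\}.$$

The upper bound (Theorem 6) holds for arbitrary closed bounded values, without Condition (I). The lower bound (Theorem 7) is the main result. It applies to all methods, even if each evaluation reveals the whole set $Tx$, and it holds within the class considered in [6]. It uses finite nonconvex values built from the root lattice $A_{m-1}$.

We begin with the common solution problem. Theorem 5 proves convergence when $p\in Tp\subset(A+B)^{-1}(0)$ for some $p$. Under Condition (I), this assumption says exactly that $\Theta\ne\emptyset$.

Several of our tools have earlier sources. Halpern-type forward-backward methods appear in [13], and farthest-point selections are used to approximate endpoints in [14]. Lemma 3 is a perturbed form of a lemma of Suzuki [15]; see also [16, Lemma 2.5]. Our use of record indices follows Maingé [17]. The last step of the lower bound adapts the random hidden chains of [18, 19].

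## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of $H$. The family $CB(C)$ of its nonempty closed bounded subsets is complete in the metric $\mathscr H$. We call $T:C\to CB(C)$ *nonspreading* if (2) holds for all $x,y\in C$. These are the $1/2$-nonspreading mappings of [5, 6]. The letter $c$ denotes positive absolute constants, which may change from line to line. We use the identity

$$\|(1-a)z-b\|^2=(1-a)\|z-b\|^2+a\|b\|^2-a(1-a)\|z\|^2.\tag{4}$$

**Lemma 1.** *If $T$ is nonspreading, then*

$$\mathscr H(Tx,Ty)\le d(x,Ty)+3d(y,Ty),\qquad x,y\in C.$$

*In particular, if $p\in Tp$, then $Tq=Tp$ for every $q\in Tp$.*

*Proof.* Put $h=\mathscr H(Tx,Ty)$ and $\delta=d(y,Ty)$. Since $d(y,Tx)\le\delta+h$, inequality (2) gives $(h-\delta)^2\le d(x,Ty)^2+2\delta^2$. □

Let $A$ be maximal monotone on $H$ with $\mathrm{dom}(A)\subset C$. Let $B:C\to H$ be $\alpha$-inverse strongly monotone, that is, $\langle x-y,Bx-By\rangle\ge\alpha\|Bx-By\|^2$. For $r>0$, the mapping $S_r=J_r^A(I-rB)$ sends $C$ into $C$ and has fixed point set $(A+B)^{-1}(0)$. The following estimates are standard.

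**Lemma 2.** *For $r,r'\in(0,2\alpha)$ and $x,y\in C$,*

$$\|S_rx-S_ry\|^2\le\|x-y\|^2-\Big(1-\frac r{2\alpha}\Big)\|(I-S_r)x-(I-S_r)y\|^2,$$

$$\|x-S_{r'}x\|\le(1+|1-r'/r|)\,\|x-S_rx\|.$$

*Proof.* Put $w=(I-S_r)x-(I-S_r)y$ and $b=Bx-By$. Monotonicity of $A$ gives $\langle w-rb,x-y-w\rangle\ge0$. Hence

$$\langle w,x-y\rangle\ge\|w\|^2+r\alpha\|b\|^2-r\langle b,w\rangle\ge\Big(1-\frac r{4\alpha}\Big)\|w\|^2,$$

which is the first estimate. For the second, note that $z=S_rx$ satisfies $z=J^A_{r'}\big(z+\frac{r'}r(x-z)-r'Bx\big)$. Thus $\|z-S_{r'}x\|\le|1-r'/r|\,\|x-z\|$. □

By the *index walk* we mean the random walk that moves from $(k,l)$ to $(k-1,l)$ or to $(k,l-1)$, each with probability $1/2$. Its gap $l-k$ is a simple random walk. Let $\pi_M$ be the probability that a simple random walk from $1$ avoids $0$ during its first $M$ steps. Then $\pi_M\to0$.

**Lemma 3.** *Let $\Delta_{kl}\in[0,b]$ for $0\le k\le l\le M+1$, with $\Delta_{kk}=0$. Suppose that $\eta\ge0$ and*

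$$\Delta_{kl}\le\tfrac12(\Delta_{k-1,l}+\Delta_{k,l-1})+\eta\qquad(1\le k<l).$$

*Then $\Delta_{M,M+1}\le b\pi_M+M\eta$.*

*Proof.* Run the index walk from $(M,M+1)$, stop it on the diagonal or after $M$ steps, and take expectations. □

For $m\ge2$, give $\mathbb C^m\supset\mathbb R^m$ the real inner product $\langle x,y\rangle=\frac1m\mathrm{Re}\sum_jx_j\bar y_j$. Put $\mathbf1=(1,\dots,1)$ and

$$\Pi=\Big\{t\in\mathbb R^m:\sum_jt_j=0\Big\},\qquad\Lambda=\Pi\cap\mathbb Z^m,\qquad v=(1,0,\dots,0)-\frac1m\mathbf1.$$

Thus $\Lambda$ is the root lattice $A_{m-1}$, and $v$ is one of its glue vectors [20]. Define the even function

$$f(t)=\min_{k\in\Lambda}\|t+k\|^2,\qquad t\in\Pi.$$

If two coordinates of $s\in\Pi$ differ by more than $1$, a *balancing move* transfers one unit from the larger to the smaller. It preserves $s+\Lambda$ and strictly decreases $\|s\|$. After finitely many moves, all coordinates lie in an interval of length $1$. Since their sum is zero, we then have $|s_j|\le1$ and $\|s\|^2\le1/4$. In particular, $0\le f\le1/4$.

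**Lemma 4.** *We have $f(v)=1/m-1/m^2$ and*

$$f(t+v)+f(t-v)\ge2f(t)-2/m^2,\qquad t\in\Pi.$$

*Proof.* Subtracting the mean of the coordinates shows that

$$f(t\pm v)=\min\Big\{\|t+k\|^2:k\in\mathbb Z^m,\ \sum_jk_j=\pm1\Big\}-\frac1{m^2}.$$

Taking $t=0$ gives $f(v)$. For general $t$, let $k^\pm$ attain the two minima. There is an index $j$ with $k_j^+\ge k_j^-+1$. Decrease $k_j^+$ by $1$ and increase $k_j^-$ by $1$. Both vectors now belong to $\Lambda$, and $\|t+k^+\|^2+\|t+k^-\|^2$ has not increased. □

So translation by $v$ moves every point of the torus $\Pi/\Lambda$ by a squared distance of order $1/m$, yet it violates the nonspreading inequality by at most $2/m^2$. The lower bound rests on this gap.

## 3. Main Results

Fix $u\in C$ and write $\rho(K)=\sup_{z\in K}\|z-u\|$. Let $a_n\in(0,1]$ and $r_n\in[r_-,r_+]\subset(0,2\alpha)$. Put $\kappa=1-r_+/(2\alpha)$, abbreviate $S_{r_n}$ to $S_n$, and define

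$$g_n(z)=\|S_nz-u\|^2+\frac\kappa{a_n}\|z-S_nz\|^2.$$

Our algorithm is

$$\begin{aligned}&x_1=u,\\&z_n\in Tx_n\quad\text{with}\quad g_n(z_n)\ge(1-a_n)\sup_{z\in Tx_n}g_n(z),\\&x_{n+1}=a_nu+(1-a_n)S_nz_n.\end{aligned}\tag{5}$$

A suitable $z_n$ always exists, since $g_n$ is bounded and nonnegative on $Tx_n$.

**Theorem 5.** *Let $A$ and $B$ be as in Section 2, and let $T:C\to CB(C)$ be nonspreading. Assume that*

$$\mathcal L=\{Tp:\ p\in Tp\subset(A+B)^{-1}(0)\}\ne\emptyset,$$

*that $a_n\to0$, and that $\sum_na_n=\infty$. Then $\rho$ has a unique minimizer $L$ on $\mathcal L$, we have $L\subset\Theta$, and every sequence generated by (5) satisfies*

$$\mathscr H(Tx_n,L)\to0,\qquad d(x_n,L)\to0.$$

*Under Condition (I), $\{x_n\}$ converges strongly to the point of $\Theta$ nearest to $u$.*

*Proof.* Translate so that $u=0$. Put

$$\epsilon(x)=d(x,Tx)+\sup_{z\in Tx}\|z-S_1z\|,\qquad\bar\varphi=\lim_{\eta\downarrow0}\ \inf\{\rho(Tx)^2:\epsilon(x)\le\eta\}.$$

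Since $\mathcal L\ne\emptyset$, the number $\bar\varphi$ is finite. Take any sequence $\{y_k\}$ with $\epsilon(y_k)\to0$ and $\rho(Ty_k)^2\to\bar\varphi$. Set

$$s_n=\limsup_{k\to\infty}\mathscr H(Tx_n,Ty_k)^2,\qquad G_n=\sup_{Tx_n}g_n,\qquad\delta_n=\sup_{z\in Tx_n}\|z-S_nz\|.$$

*Step I. We show that*

$$s_{n+1}\le(1-a_n)s_n+a_n\big(\bar\varphi-(1-a_n)^2G_n\big).\tag{6}$$

Fix $n$ and choose $b_k\in Ty_k$ with $\|z_n-b_k\|\le\mathscr H(Tx_n,Ty_k)+1/k$. By Lemma 2, $\|b_k-S_nb_k\|\to0$ and

$$\limsup_k\|S_nz_n-b_k\|^2\le s_n-\kappa\|z_n-S_nz_n\|^2.$$

Lemma 1 and (4) now give

$$s_{n+1}\le\limsup_k\|x_{n+1}-b_k\|^2\le(1-a_n)s_n+a_n\bar\varphi-a_n(1-a_n)g_n(z_n),$$

and (6) follows. In particular, $\{s_n\}$ is bounded. Hence the sets $Tx_n$ and the points $S_nz_n$ lie in one bounded set.

*Step II. We show that $s_n\to0$.*

Fix $\theta>0$ and put $h_n=s_n+\theta\sum_{i<n}a_i$. Since $h_n\to\infty$, the set

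$$\mathcal R=\{n:h_{n+1}\ge h_i\text{ for all }i\le n\}$$

is infinite. Fix $M$ and let $n\to\infty$ in $\mathcal R$. By (6),

$$0\le h_{n+1}-h_{n-M-1}\le\sum_{i=n-M-1}^na_i\big(\theta+\bar\varphi-(1-a_i)^2G_i\big).$$

Since $a_iG_i\ge\kappa\delta_i^2$, it follows that $\delta_i\to0$ for all $i$ in this window. Hence also $d(x_{i+1},Tx_i)\to0$ there.

Put $\Delta_{kl}=\mathscr H(Tx_k,Tx_l)^2$. Inequality (2) yields

$$2\Delta_{kl}\le\Delta_{k-1,l}+\Delta_{k,l-1}+o(1)\qquad(n-M\le k<l\le n).$$

Apply Lemma 3 and then let $M\to\infty$. We obtain $\Delta_{n-1,n}\to0$, and so $d(x_n,Tx_n)\to0$, along $\mathcal R$. With Lemma 2 this gives $\epsilon(x_n)\to0$ along $\mathcal R$. Since $\sqrt{G_n}\ge\rho(Tx_n)-\delta_n$, the definition of $\bar\varphi$ implies

$$\liminf_{n\in\mathcal R}G_n\ge\bar\varphi.$$

For $n\in\mathcal R$, the inequality $h_{n+1}\ge h_n$ and (6) give $s_n\le\theta+\bar\varphi-(1-a_n)^2G_n$. Also $s_{n+1}\le s_n+a_n\bar\varphi$. Therefore $\limsup_{n\in\mathcal R}s_{n+1}\le\theta$.

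For an arbitrary large $j$, let $h_{n+1}$ be a largest term among $h_1,\dots,h_j$. Then $n\in\mathcal R$ and $s_j\le s_{n+1}$, and $n\to\infty$ as $j\to\infty$. Thus $\limsup_js_j\le\theta$. Since $\theta$ was arbitrary, $s_j\to0$.

*Step III. We identify the limit.*

We have $\mathscr H(Tx_n,Tx_j)\le\sqrt{s_n}+\sqrt{s_j}$. So $Tx_n$ converges to some $L\in CB(C)$, and $Ty_k\to L$ as well. For $p\in L$, Lemma 1 gives

$$\mathscr H(Tp,Ty_k)\le d(p,Ty_k)+3d(y_k,Ty_k)\to0,$$

so $Tp=L$. Since $\epsilon(y_k)\to0$, we also have $S_1p=p$. Thus $L\in\mathcal L$, $L\subset\Theta$ and $\rho(L)^2=\bar\varphi$.

If $p'\in Tp'\subset(A+B)^{-1}(0)$, then $\epsilon(p')=0$, so $\rho(Tp')^2\ge\bar\varphi$. In the case of equality we may take $y_k=p'$ above, which gives $Tp'=L$. Finally, $S_n$ is nonexpansive and fixes every point of $L$, so

$$d(x_{n+1},L)\le a_n\rho(L)+\mathscr H(Tx_n,L)\to0.$$

Under Condition (I), the members of $\mathcal L$ are the singletons contained in $\Theta$. □

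We turn to the fixed point problem itself. If $A$ is the normal cone operator of $C$ and $B=0$, then $S_n$ is the identity on $C$. With $a_n=2/(n+1)$, algorithm (5) becomes

$$\begin{aligned}&x_1=u,\qquad z_n\in Tx_n\quad\text{with}\quad\|z_n-u\|^2\ge\frac{n-1}{n+1}\rho(Tx_n)^2,\\&x_{n+1}=\frac2{n+1}u+\frac{n-1}{n+1}z_n.\end{aligned}\tag{7}$$

**Theorem 6.** *Let $T:C\to CB(C)$ be nonspreading, and suppose that $p\in Tp$ and $\rho(Tp)\le R$, where $R>0$. Then every sequence generated by (7) satisfies*

$$d(x_n,Tx_n)\le c\,R\,n^{-3/4},\qquad n\ge1.$$

*Proof.* Normalize so that $u=0$ and $R=1/2$. By Lemma 1, $\mathscr H(Tx_n,Tp)\le d(x_n,Tp)$. Moreover,

$$d(x_{n+1},Tp)\le a_nR+(1-a_n)d(z_n,Tp).$$

Induction gives $\mathscr H(Tx_n,Tp)\le R$. Put

$$\varphi_k=\rho(Tx_k)^2,\qquad\Delta_{kl}=\mathscr H(Tx_k,Tx_l)^2,\qquad b_k=\frac2k(\varphi_k-\varphi_{k-1}).$$

Then $\varphi_k\le1$ and $|\varphi_k-\varphi_l|\le2\sqrt{\Delta_{kl}}$. For $k\ge2$ we have $x_k=(1-2/k)z_{k-1}$, so (4) gives

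$$d(x_k,Tx_l)^2\le\Big(1-\frac2k\Big)\Delta_{k-1,l}+\frac2k(\varphi_l-\varphi_{k-1})+\frac8{k^2}.$$

For an array $U$, write

$$(\mathcal DU)_{kl}=2U_{kl}-\Big(1-\frac2k\Big)U_{k-1,l}-\Big(1-\frac2l\Big)U_{k,l-1}.$$

Then (2) implies

$$(\mathcal D\Delta)_{kl}\le b_k+b_l+\frac{4(l-k)}{kl}\sqrt{\Delta_{kl}}+\frac{16}{k^2},\qquad2\le k<l.\tag{8}$$

*Step I. We show that*

$$\Delta_{kl}\le22\,\frac{(l-k)^2}{kl}+\frac{248}k,\qquad1\le k\le l.\tag{9}$$

Let $W_{kl}=(l-k)^2/(kl)$. Since $(l-k)/l\le\sqrt{W_{kl}}$, inequality (8) gives

$$(\mathcal D\Delta)_{kl}-\frac{\Delta_{kl}}{4k}\le b_k+b_l+\frac{16W_{kl}}k+\frac{16}{k^2}.\tag{10}$$

Put $\beta_k=2(\varphi_k+61)/k\le124/k$. Direct calculation shows that

$$\beta_k-\Big(1-\frac2k\Big)\beta_{k-1}=b_k+\frac{2(\varphi_{k-1}+61)}{k(k-1)}\ge b_k+\frac{122}{k^2},$$

$$(\mathcal DW)_{kl}=\frac1{kl}\Big(\frac{(l-k+1)^2}{k-1}+\frac{(l-k-1)^2}{l-1}-2\Big)\ge\frac{W_{kl}}k-\frac2{k^2}.$$

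So $U_{kl}=22W_{kl}+\beta_k+\beta_l$ satisfies

$$(\mathcal DU)_{kl}\ge b_k+b_l+\frac{22W_{kl}}k+\frac{78}{k^2},\qquad\frac{U_{kl}}{4k}\le\frac{6W_{kl}}k+\frac{62}{k^2}.$$

Thus $U$ satisfies the reverse of (10). Also $\Delta_{kl}\le U_{kl}$ when $k=1$ or $k=l$. Induction on $k+l$ gives $\Delta\le U$, which proves (9).

*Step II. We show that $\Delta_{n,n+1}\le cn^{-3/2}$.*

We may assume $n\ge16$. Let $M=\lceil\sqrt n\rceil$. In the region $n/2\le k<l\le n+1$, $l-k\le M$, estimates (9) and (8) give $\Delta_{kl}\le c/n$ and

$$\Delta_{kl}\le\tfrac12(\Delta_{k-1,l}+\Delta_{k,l-1})+\tfrac12(b_k+b_l)+cn^{-2}.$$

Put $\Phi_k=\sum_{j=2}^kb_j$ and $Y_{kl}=\Delta_{kl}-\Phi_k-\Phi_l$. In the same region,

$$Y_{kl}\le\tfrac12(Y_{k-1,l}+Y_{k,l-1})+cn^{-2}.$$

Run the index walk from $(n,n+1)$. Stop it when the gap is $0$ or $M$, or after $\lfloor n/2\rfloor$ steps. Let $\tau$ be the stopping time and $(k_\tau,l_\tau)$ the final position. Taking expectations gives

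$$\Delta_{n,n+1}\le\mathbb E\Delta_{k_\tau l_\tau}+\mathbb E\big(|\Phi_n-\Phi_{k_\tau}|+|\Phi_{n+1}-\Phi_{l_\tau}|\big)+cn^{-2}\,\mathbb E\tau.\tag{11}$$

By the gambler's ruin formulas, $\mathbb E\tau\le M$, and the gap reaches $M$ with probability at most $1/M$. By Markov's inequality, the time limit is reached with probability at most $M/\lfloor n/2\rfloor$. So the first and last terms of (11) are at most $cn^{-3/2}$.

For $n/2\le k\le l\le n+1$, Abel's inequality and (9) give

$$|\Phi_l-\Phi_k|\le\frac2{k+1}\max_{k\le j\le l}|\varphi_j-\varphi_k|\le\frac cn\Big(\frac{l-k}n+\frac1{\sqrt n}\Big).$$

Each index has moved by at most $\tau$, so the middle term of (11) is also at most $cn^{-3/2}$. This completes Step II.

The theorem follows from $d(x_{n+1},Tx_{n+1})\le a_n\|z_n\|+\sqrt{\Delta_{n,n+1}}$ and $d(x_1,Tx_1)\le1$. □

An *$N$-evaluation method* in $\mathbb R^d$ successively chooses $N$ points, receives the entire value of $T$ at each, and outputs a point $x_{\rm out}$. Each choice is an arbitrary Borel function of the earlier answers and a random seed.

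**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge1$, $d\ge10^5N^5$, $u\in\mathbb R^d$ and $R>0$. For every $N$-evaluation method there is a nonspreading mapping $T$ on $\mathbb R^d$ such that:*

(a) *every value of $T$ is a finite set;*

(b) *$T$ has exactly one fixed point $p$, and $Tp=\{p\}$ and $\|p-u\|\le R$;*

(c) *with probability at least $9/10$,*

$$d(x_{\rm out},Tx_{\rm out})\ge c_0\,R\,N^{-3/4}.$$

*Proof.* We may assume $u=0$ and $R=1$. For points $x,x'$ and sets $K,K'$, define the *slack*

$$\Sigma(x,K;x',K')=d(x,K')^2+d(x',K)^2-2\mathscr H(K,K')^2.$$

Inequality (2) says that the slack is nonnegative when $K=Tx$ and $K'=Tx'$. For product sets in an orthogonal sum, the slack is at least the sum of the slacks of the factors.

Steps I–III construct a factor whose residual is large and whose slack is only slightly negative. Step IV adds a contraction that supplies the missing slack. Step V hides the fixed point of that contraction.

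*Step I. We realize the torus of Lemma 4 by finite subsets of $\mathbb C^m$.*

Fix $m\ge2$ and put

$$q=100m,\qquad\omega=2\pi/q,\qquad\mu=1/m^2.$$

Then $\mu/256\le\omega^2\le\mu/250$. For $t\in\mathbb R^m$ let $E(t)=(e^{i\omega t_j})_j$, a unit vector of $\mathbb C^m$. For $t\in\Pi$ let $O(t)=E(t+\Lambda)$, a finite set. Since $E$ is $\omega$-Lipschitz, for $\varrho,\varrho'\ge0$ we have

$$\mathscr H(\varrho O(t),\varrho'O(t'))^2\le(\varrho-\varrho')^2+\varrho\varrho'\omega^2f(t'-t).\tag{12}$$

The set $E(\Pi)=\{y:|y_j|=1,\ \prod_jy_j=1\}$ is a compact group. For $x\in\mathbb C^m$ put

$$r(x)=\max_{t\in\Pi}\langle x,E(t)\rangle,$$

and let $t(x)$ be a Borel choice of maximizer. The group contains $\zeta\mathbf1$ for every $m$th root of unity $\zeta$. These points have sum zero, so $r(x)\ge0$.

We claim that, with $r=r(x)$, for all $\varrho\ge0$ and $t'\in\Pi$,

$$d(x,\varrho O(t'))^2\ge(1-\omega^2)(r-\varrho)^2+r\varrho\omega^2\big(f(t'-t(x))-\omega^2\big).\tag{13}$$

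Multiplying coordinatewise by $E(-t(x))$, we may assume $t(x)=0$. Then $x=r\mathbf1+\nu$ with $\nu\perp\mathbf1$. For $y\in O(t')$,

$$\|x-\varrho y\|^2=(r-\varrho)^2+\|\nu\|^2+\varrho X,\tag{14}$$

where

$$X=2(r-\langle x,y\rangle)=r\|y-\mathbf1\|^2-2\langle\nu,y-\mathbf1\rangle\ge0.$$

Since $f\le1/4$, the required bound for (14) holds as soon as one of $\omega^2(r-\varrho)^2$, $\|\nu\|^2$ and $\varrho X$ is at least $r\varrho\omega^2/4$. We may therefore assume, successively, that

$$0<\varrho\le2r,\qquad\|\nu\|\le r\omega,\qquad\|y-\mathbf1\|\le3\omega.$$

For the last reduction, note that otherwise $X\ge3r\omega^2$.

Write $y=E(s)$ with $|\omega s_j|\le\pi$. Then $\|s\|\le\frac\pi{2\omega}\|y-\mathbf1\|<5$. As $s\in t'+\Lambda+q\mathbb Z^m$, the sum of its coordinates is a multiple of $q$. That sum has modulus less than $5m$, so it is zero. Hence $s\in t'+\Lambda$. Also $\omega|s_j|\le5\omega\sqrt m\le1/3$.

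Differentiating at the maximizer $t=0$ in the direction $s$ gives $\nu\perp is$. Therefore

$$2\varrho\langle\nu,y-\mathbf1\rangle=2\varrho\langle\nu,y-\mathbf1-i\omega s\rangle\le\|\nu\|^2+\frac{\varrho^2\omega^4}{4m}\sum_js_j^4.$$

Using $|y_j-1|^2\ge\omega^2s_j^2-\omega^4s_j^4/12$ and $\varrho\le2r$, we obtain

$$\|\nu\|^2+\varrho X\ge r\varrho\omega^2\cdot\frac1m\sum_j\big(s_j^2-\omega^2s_j^4\big).$$

The function $\xi\mapsto\xi^2-\omega^2\xi^4$ is convex for $\omega|\xi|\le1/3$. Balancing moves keep the coordinates in this interval, so they do not increase the last average. They end at a point of $t'+\Lambda$ with coordinates in $[-1,1]$. Hence the average is at least $f(t')-\omega^2$. This proves (13).

*Step II. We estimate the effect of translation by $v$.*

Put $F(x,\varrho)=\varrho\,O(t(x)+v)$. Given $(x,\varrho)$ and $(x',\varrho')$, let

$$w=r(x)-\varrho,\qquad w'=r(x')-\varrho',\qquad h=\varrho-\varrho'.$$

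We claim that $\Sigma=\Sigma(x,F(x,\varrho);x',F(x',\varrho'))$ satisfies

$$\Sigma\ge2h(w-w')+\tfrac12(w^2+w'^2)-\mu h^2-\mu^2(\varrho^2+\varrho'^2),\tag{15}$$

and that, for an absolute constant $c_1$,

$$|w|+\mu^{3/4}\varrho\le c_1\,d(x,F(x,\varrho)).\tag{16}$$

Let $s=t(x')-t(x)$. By (13) and the evenness of $f$,

$$\begin{aligned}d(x,F(x',\varrho'))^2&\ge(1-\omega^2)(h+w)^2+(\varrho+w)\varrho'\omega^2\big(f(s+v)-\omega^2\big),\\d(x',F(x,\varrho))^2&\ge(1-\omega^2)(h-w')^2+(\varrho'+w')\varrho\,\omega^2\big(f(s-v)-\omega^2\big).\end{aligned}$$

Combining these with (12), Lemma 4 and $|f-\omega^2|\le1$, we get

$$\begin{aligned}\Sigma\ge{}&2h(w-w')+w^2+w'^2-\omega^2(4h^2+2w^2+2w'^2)\\&-2\varrho\varrho'\omega^2(\mu+\omega^2)-\omega^2(|w|\varrho'+|w'|\varrho).\end{aligned}$$

Now use $\omega^2|w|\varrho'\le w^2/4+\omega^4\varrho'^2$, its symmetric counterpart, and $\omega^2\le\mu/250$. This gives (15).

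Lemma 4 also gives $f(v)-\omega^2\ge1/(4m)$. So (13) implies

$$d(x,F(x,\varrho))^2\ge\tfrac12w^2+2^{-10}\mu^{3/2}\,r(x)\varrho.$$

Either $r(x)\ge\varrho/2$ or $|w|\ge\varrho/2$, and (16) follows in both cases.

*Step III. We couple copies of this construction at different scales.*

A method could make the bound (16) useless by making $\varrho$ small. We arrange that doing so in one copy activates the next.

Let $\ell\ge1$ and put

$$m_j=2\cdot16^{\ell-j},\qquad\mu_j=m_j^{-2},\qquad\lambda_j=32\mu_j\qquad(1\le j\le\ell).$$

Set $\mu_{\ell+1}=64$, so that $\mu_{j+1}=256\mu_j$ for all $j\le\ell$. Let $V=\bigoplus_{j=1}^\ell\mathbb C^{m_j}$, a real space of dimension at most $3m_1$. For $x=(x_1,\dots,x_\ell)\in V$ and $\sigma\ge0$, define recursively

$$\sigma_1=\sigma,\qquad\varrho_j=\frac{r(x_j)+\lambda_j\sigma_j}{1+\lambda_j}\ge0,\qquad\eta_j=\varrho_j-\sigma_j,\qquad\sigma_{j+1}=\frac{|\eta_j|}{32}.$$

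Put $F_\sigma x=\prod_jF(x_j,\varrho_j)$, where the $j$th factor uses $m=m_j$. We claim that

$$\Sigma(x,F_\sigma x;x',F_{\sigma'}x')\ge-32\mu_1(\sigma-\sigma')^2-2\mu_1^2(\sigma^2+\sigma'^2),\tag{17}$$

$$\mu_1^{3/4}\sigma\le2c_1\,d(x,F_\sigma x).\tag{18}$$

In the $j$th factor we have $w_j=\lambda_j\eta_j$, so

$$2(\varrho_j-\varrho_j')(w_j-w_j')=\lambda_j\big[(\varrho_j-\varrho_j')^2+(\eta_j-\eta_j')^2-(\sigma_j-\sigma_j')^2\big].$$

Put $Q_j=32\mu_j(\sigma_j-\sigma_j')^2+2\mu_j^2(\sigma_j^2+\sigma_j'^2)$. By (15) and $\varrho_j^2\le2\eta_j^2+2\sigma_j^2$, the slack of the $j$th factor is at least

$$32\mu_j(\eta_j-\eta_j')^2+510\mu_j^2(\eta_j^2+\eta_j'^2)-Q_j.$$

On the other hand,

$$Q_{j+1}\le8\mu_j(\eta_j-\eta_j')^2+128\mu_j^2(\eta_j^2+\eta_j'^2).$$

So that slack is at least $Q_{j+1}-Q_j$. Summing over $j$ proves (17).

For (18), let $D=d(x,F_\sigma x)$. We have $\sigma_j\le\varrho_j+32\sigma_{j+1}$ and $\mu_{j+1}^{3/4}=64\mu_j^{3/4}$. Hence (16) gives

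$$\mu_j^{3/4}\sigma_j\le c_1D+\tfrac12\mu_{j+1}^{3/4}\sigma_{j+1}.$$

Since $\lambda_\ell=8$, we have $\sigma_{\ell+1}=|w_\ell|/256$, so $\mu_{\ell+1}^{3/4}\sigma_{\ell+1}\le c_1D$. Downward induction proves (18).

We also note that $F_0(0)=\{0\}$. Conversely, if $x\in F_\sigma x$, then $\sigma=0$ by (18) and every $\varrho_j=0$ by (16), so $x=0$.

*Step IV. We construct a nonspreading mapping.*

Choose the least $\ell$ with $\mu_1\le1/(1024N)$. Then $\mu_1>2^{-18}/N$ and $\dim V\le1536\sqrt N$. Identify $\mathbb R^d$ isometrically with $H_0\oplus V$, and put $\gamma=32\mu_1\le1/(32N)$.

Let $\Gamma:H_0\to H_0$ be any nonexpansive mapping. Then $P=\frac{1-\gamma}2(I+\Gamma)$ is a $(1-\gamma)$-contraction. Let $p_0$ be its fixed point, and define

$$\sigma(\xi)=\min\{\|\xi-p_0\|,1/3\},\qquad T(\xi,x)=\{P\xi\}\times F_{\sigma(\xi)}x.$$

To verify (2), put $y=\xi-P\xi$, $y'=\xi'-P\xi'$ and $z=P\xi-P\xi'$. Firm nonexpansiveness of $(I+\Gamma)/2$ gives $\langle y-y',z\rangle\ge\gamma\|z\|^2$. Moreover,

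$$\|y\|\ge\gamma\|\xi-p_0\|,\qquad\tfrac12(\|y\|^2+\|y'\|^2)\ge2\gamma\|y-y'\|^2.$$

Since $\xi-\xi'=z+(y-y')$, the slack of the first factor satisfies

$$\begin{aligned}2\langle y-y',z\rangle+\|y\|^2+\|y'\|^2&\ge2\gamma\big(\|z\|^2+\|y-y'\|^2\big)+\tfrac12\big(\|y\|^2+\|y'\|^2\big)\\&\ge\gamma\big(\sigma(\xi)-\sigma(\xi')\big)^2+\tfrac12\gamma^2\big(\sigma(\xi)^2+\sigma(\xi')^2\big).\end{aligned}$$

Together with (17), this shows that $T$ is nonspreading. Its values are finite. By Step III, its only fixed point is $p=(p_0,0)$, and $Tp=\{p\}$. By (18), there is an absolute $c_0>0$ such that

$$d\big((\xi,x),T(\xi,x)\big)\ge c_0N^{-3/4}\qquad\text{whenever }\|\xi-p_0\|\ge1/3.\tag{19}$$

*Step V. We choose $\Gamma$ so that the method stays away from $p_0$.*

Let $e_1,\dots,e_{2N}$ be a uniformly random orthonormal system in $H_0$, independent of the seed. Write $\hat\xi$ for the projection of $\xi$ onto the unit ball. Put $\beta=(2N)^{-1/2}$, $\theta=\beta/(16N)$ and

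$$\Gamma\xi=\beta e_1+\sum_{k=1}^{2N-1}\big(\langle\hat\xi,e_k\rangle-\theta\big)_+\,e_{k+1}.\tag{20}$$

This mapping is nonexpansive. With $\vartheta=(1-\gamma)/(1+\gamma)$, define

$$b_1=\vartheta\beta,\qquad b_{k+1}=\vartheta(b_k-\theta)_+.$$

Then $\beta\ge b_k\ge\beta-k(\theta+2\gamma\beta)\ge3\beta/4$ for $k\le2N$. So $\sum_kb_ke_k$ lies in the unit ball, and substitution shows that it equals $p_0$. This proves (b).

Call $\xi$ *$i$-blind* if $|\langle\hat\xi,e_k\rangle|\le\theta$ for all $k\ge i$. If $\xi$ is $i$-blind and $i\le N+1$, then

$$\|\xi-p_0\|^2\ge\|\hat\xi-p_0\|^2\ge\sum_{k=N+1}^{2N}(b_k-\theta)^2\ge\frac18,\tag{21}$$

so $\sigma(\xi)=1/3$. Moreover, the terms of (20) with $k\ge i$ vanish at $\xi$.

Consider a simulated run of the method in which the $i$th answer is computed with $\sigma=1/3$ and with only the terms $k<i$ of (20). That answer involves only $e_1,\dots,e_i$. Let $\xi_i$ be the $H_0$-component of the $i$th point chosen, counting the output as point $N+1$. Then $\xi_i$ depends only on the seed and on $e_1,\dots,e_{i-1}$.

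Given these data, each $e_k$ with $k\ge i$ is uniform on the unit sphere of a subspace of dimension at least $\dim H_0-N$. Hence $\mathbb E\langle\hat\xi_i,e_k\rangle^2\le1/(\dim H_0-N)$. By Chebyshev's inequality, the probability that some $\xi_i$ is not $i$-blind is at most

$$\frac{2N(N+1)}{\theta^2(\dim H_0-N)}\le\frac{2048N^5}{\dim H_0-N}\le\frac1{10}.$$

Outside this event, induction on $i$ shows that the simulated run coincides with the true run. Then (21) and (19) apply to the output. By Fubini's theorem, there is a fixed orthonormal system for which this happens with probability at least $9/10$ over the seed. This proves (c). □

**Corollary 8.** *Consider nonspreading mappings on Euclidean spaces of arbitrary dimension that have closed bounded values and a fixed point $p$ with $\rho(Tp)\le R$. As $\varepsilon/R\to0$, the worst-case number of evaluations needed to find $x$ with $d(x,Tx)\le\varepsilon$ is of exact order*

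$$(R/\varepsilon)^{4/3}.$$

*This holds for deterministic methods and for randomized methods with success probability at least $1/2$. The order is unchanged if the mappings are required to be finite-valued and to satisfy Condition (I).*

*Proof.* Algorithm (7) computes $x_{N+1}$ from $N$ evaluations. Apply Theorems 6 and 7. □

*Remark 9.* For deterministic methods, dimension $O(N)$ suffices in Theorem 7. In Step V, choose $e_i$ after the $i$th query, orthogonal to $\xi_1,\dots,\xi_i$ and to $e_1,\dots,e_{i-1}$. After the output, choose the remaining vectors orthogonal to all the $\xi_i$. This needs only $\dim H_0\ge3N+1$.

## 4. Examples and Convergence Analysis

*Example 1.* Scheme (3) can break down without Condition (I). Let $C=D_0=[-1,1]$, let $A$ be the normal cone operator of $C$, and let $B=0$ and $Tx=\{-1,1\}$ for all $x$. Starting at $x_0=0$ and selecting the point $1$ gives $D_1=[x_1,1]$ with $x_1=(1-a_0)/2$. Selecting $-1$ next gives $y_1<x_1$, so $D_2=\emptyset$.

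Theorem 5 applies here with $L=\{-1,1\}$. With $u=0$, the selections in (5) may alternate between the two points. So, without Condition (I), the conclusion $d(x_n,L)\to0$ cannot be replaced by convergence of $\{x_n\}$.

*Example 2.* Noncompact, nonconvex values arise naturally from probability measures. Let $\mathsf E$ be a separable Hilbert space. Let $J$ be a self-mapping of the Wasserstein space $(\mathcal P_2(\mathsf E),W_2)$ that has a fixed point and satisfies

$$2W_2^2(J\mu,J\nu)\le W_2^2(\mu,J\nu)+W_2^2(\nu,J\mu).$$

By adding two inequalities, one sees that this holds for any proximal mapping that satisfies the discrete variational inequality

$$W_2^2(J\mu,\nu)\le W_2^2(\mu,\nu)+2\tau\big(\phi(\nu)-\phi(J\mu)\big)$$

for all $\mu,\nu$; see [21, Chapters 4 and 9] for such functionals $\phi$.

On $H=L^2([0,1];\mathsf E)$, let $TX$ be the set of random variables with law $J(\mathrm{law}\,X)$. The distance from $X$ to the set of variables with law $\nu$ is $W_2(\mathrm{law}\,X,\nu)$. So $T$ is nonspreading, with closed bounded values. All points of $TX$ have the same norm, so every selection is allowed in (7) when $u=0$. By Theorems 5 and 6, the measures

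$$\mu_1=\delta_0,\qquad\mu_{n+1}=\Big(\frac{n-1}{n+1}\,\mathrm{id}\Big)_{\#}J\mu_n$$

converge in $W_2$ to the fixed point of $J$ with least second moment, and $W_2(\mu_n,J\mu_n)=O(n^{-3/4})$. For comparison, Naldi and Savaré [22] prove weak convergence of the unanchored proximal point algorithm in this space.

We close with the scope of the results. The rate concerns the fixed point problem alone, and we prove no rate for the full algorithm (5). Only evaluations of $T$ are counted, not the work of selecting a point from a value. The values in Theorem 7 are nonconvex and their cardinalities grow with $N$, so that theorem gives no lower bound for convex values or for values of bounded cardinality. Finally, when Condition (I) fails, the assumption $\mathcal L\ne\emptyset$ of Theorem 5 is in general stronger than $\Theta\ne\emptyset$.

## References

[1] B. Martinet, "Régularisation d'inéquations variationnelles par approximations successives," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 4, pp. 154–158, 1970.

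[2] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[3] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 964–979, 1979.

[4] F. Kohsaka and W. Takahashi, "Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces," *Archiv der Mathematik*, vol. 91, pp. 166–177, 2008.

[5] S. Suantai, P. Cholamjiak, Y. J. Cho, and W. Cholamjiak, "On solving split equilibrium problems and fixed point problems of nonspreading multi-valued mappings in Hilbert spaces," *Fixed Point Theory and Applications*, vol. 2016, article 35, 2016.

[6] N. Kaewyong, L. Kittiratanawasin, C. Pukdeboon, and K. Sitthithakerngkiet, "A hybrid proximal algorithm for the sum of monotone operators with multivalued mappings," *Journal of Function Spaces*, vol. 2018, Article ID 2409375, 2018.

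[7] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[8] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

[9] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[10] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[11] M. Bravo, R. Cominetti, and J. Lee, "Minimax-optimal Halpern iterations for Lipschitz maps," arXiv:2601.15996, 2026.

[12] E.-V. Vlatakis-Gkaragkounis and P. Xiong, "On the complexity of finding fixed points for set-valued contractions," arXiv:2609.14101, 2026.

[13] S. Takahashi, W. Takahashi, and M. Toyoda, "Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 147, pp. 27–41, 2010.

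[14] B. Panyanak, "Approximating endpoints of multi-valued nonexpansive mappings in Banach spaces," *Journal of Fixed Point Theory and Applications*, vol. 20, 2018.

[15] T. Suzuki, "Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping," *Fixed Point Theory and Applications*, vol. 2014, article 47, 2014.

[16] F. Kohsaka, "Fixed points of metrically nonspreading mappings in Hadamard spaces," arXiv:1811.12698, 2018.

[17] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems 29*, 2016.

[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

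[20] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, Springer, 3rd edition, 1999.

[21] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2nd edition, 2008.

[22] E. Naldi and G. Savaré, "Weak topology and Opial property in Wasserstein spaces, with applications to gradient flows and proximal point algorithms of geodesically convex functionals," arXiv:2104.06121, 2021.
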